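# Adam Can Stabilize Arbitrarily Supercritical Coordinates of a Coupled Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a one-dimensional quadratic, Fong and Yang showed that Adam leaves every band above its frozen stability threshold, apart from specially tuned trajectories that converge. We show that this fails in high dimension on an open set of initializations. Consider uncorrected Adam with any $\beta_1,\beta_2\in(0,1)$ and any $\eta,\varepsilon>0$. Every nonsingular quadratic can be extended by further coordinates, with arbitrarily weak coupling, so that the original coordinates converge exponentially to their critical point from an open set of starting points with zero initial moments. The extension preserves strong convexity. The second moments of the original coordinates stay near zero, so the sharpness can exceed the threshold by any prescribed factor at every step. In that case the added coordinates keep oscillating, which we prove is necessary. On strongly convex quadratics we also construct periodic orbits, not claimed to be stable, with arbitrarily large active curvature at every step. In contrast, the curvature along the update cannot stay uniformly supercritical on a bounded nonconvergent trajectory. Our quadratics depend on the hyperparameters, and we do not bound their dimension or the size of the open set.

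## 1 Introduction

Full-batch Adam [Kingma and Ba, 2015] often trains at the *edge of stability* (EoS), where its preconditioned sharpness hovers near the level at which the iteration with frozen second moments becomes unstable [Cohen et al., 2022]. Fong and Yang [2026a] explained this on $f(x)=\frac12x^2$ by a feedback loop. Above the edge the iterate grows, the second moment follows, and the sharpness falls. They found one way to evade the loop. A precisely chosen initial momentum makes the iterate converge while the sharpness tends to a ceiling of order $1/\varepsilon$ (their Proposition 3.6). They call these trajectories exceptional and ask for an extension to higher dimensions. This raises a concrete question: *does supercritical convergence remain exceptional when coordinates interact?*

We show that it does not. We study $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$, with $g_t=Hx_t$ and the uncorrected iteration

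$$m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t\odot g_t,\qquad x_{t+1}=x_t-\eta D_{t+1}^{-1}m_{t+1},\tag{1}$$

where $D_t=\operatorname{diag}(\sqrt{v_t})+\varepsilon I$. Throughout, $0<\beta_1,\beta_2<1$ and $\eta,\varepsilon>0$ are arbitrary and fixed.

Theorem 3.2 embeds any nonsingular quadratic in a larger one on which Adam has an attracting cycle. On this cycle the original coordinates rest exactly at their critical point, however unstable their frozen dynamics. The added coordinates act as a feedback controller, made entirely of Adam updates and a fixed symmetric Hessian. The basin contains an open set of starting points with $m_0=v_0=0$.

The revised paper of Fong and Yang [2026b] has the closest results we know. It gives a diagonal example with large sharpness, in which one coordinate is initialized exactly at zero. That example is unstable, whereas ours attracts nearby trajectories. It also recovers the supercritical conclusion on diagonal quadratics by replacing sharpness with *active curvature*. We show that diagonality cannot be dropped there, and we identify a curvature that does obey the threshold on coupled quadratics.

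## 2 Mathematical formulation and a two-coordinate example

### 2.1 The stability threshold

Define

$$c:=\frac{1-\beta_1}{1+\beta_1},\qquad w_t:=c\eta\,\lambda_{\max}(D_t^{-1}H).$$

For $H\succ0$, the frozen iteration is stable exactly when $w_t<2$. Measuring $x$ in units of $\eta$, and $m,\sqrt v$ in units of $\varepsilon$, replaces $H$ by $\eta H/\varepsilon$. We therefore take $\eta=\varepsilon=1$ in the rest of this section and in all proofs.

A coordinate with curvature $\lambda$ and $v=0$ then has characteristic polynomial

$$\chi_\lambda(z):=(z-1)(z-\beta_1)+(1-\beta_1)\lambda z.\tag{2}$$

It is *Schur*, meaning that all its roots lie in the open unit disk, when $0<c\lambda<2$. It has a root outside the closed disk when $c\lambda\notin[0,2]$.

Freezing discards part of the true linearization. Write $s=\sqrt v$ and let dots denote first variations. In a coordinate with $v>0$,

$$\begin{aligned}
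\dot m_{t+1}&=\beta_1\dot m_t+(1-\beta_1)\dot g_t,\\
\dot v_{t+1}&=\beta_2\dot v_t+2(1-\beta_2)g_t\dot g_t,\\
\dot x_{t+1}&=\dot x_t-\alpha_{t+1}\dot m_{t+1}+r_{t+1}\dot v_{t+1},
\end{aligned}\qquad \alpha_t:=\frac1{1+s_t},\quad r_t:=\frac{m_t}{2s_t(1+s_t)^2}.\tag{3}$$

Thus $\dot v$ is a memory. It is written when $g_t\ne0$ and read when $m_{t+1}\ne0$.

### 2.2 Illustrative example: a relay

Take two coordinates $y_+,y_-$ with Hessian

$$C_L:=\frac12\begin{pmatrix}1+L&1-L\\1-L&1+L\end{pmatrix}.\tag{4}$$

Their sum has curvature $1$ and their difference has curvature $L\gg1$. A *pulse* is a pair of consecutive gradients $(a,-\beta_1a)$. Starting from $m=0$, it makes the momentum nonzero for exactly one step. Suppose that three pulses arrive.

1. A pulse of equal sign in both coordinates stores an incoming perturbation in their common $\dot v$.
2. A pulse of opposite signs converts the stored value into a change of $y_+-y_-$. The gradient responds by a factor $L$, and this response is written back into $\dot v$.
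3. A later pulse of equal sign releases the amplified value into $y_++y_-$.

The pair samples a signal and returns it later with a gain of order $a^2L$ and of either sign. Lemma D.1 makes this precise. Because the gain is large, a weak coupling suffices to control another coordinate.

## 3 Analysis of Adam on coupled quadratics

All proofs are deferred to Appendices B–F.

### 3.1 Supercritical convergence

We first confirm that the trajectories of Fong and Yang are exceptional in the sense of measure.

**Proposition 3.1** (Convergence of all coordinates is exceptional). *If the symmetric matrix $H$ has an eigenvalue $\lambda$ with $c\eta\lambda/\varepsilon\notin[0,2]$, then the initial states $(x_0,m_0,v_0)$ for which $x_t\to0$ form a Lebesgue null set.*

The proposition applies equally to an unstable block that is decoupled from the other coordinates. An arbitrarily small coupling can change the conclusion.

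**Theorem 3.2** (Stabilization of an arbitrary block). *Let $A\in\mathbb R^{k\times k}$ be symmetric and nonsingular, and let $\delta>0$. There exist a nonsingular symmetric matrix*

$$H=\begin{pmatrix}A&E\\E^\top&C\end{pmatrix}\in\mathbb R^{d\times d},\qquad \|E\|\le\delta,$$

*with as many negative eigenvalues as $A$, a nonempty open set $\mathcal U\subset\mathbb R^d$, and $\rho\in(0,1)$ with the following property. For every $x_0\in\mathcal U$, Adam started from $(x_0,0,0)$ converges to the same attracting periodic orbit, and its first $k$ coordinates satisfy*

$$\|x_t^A\|+\|m_t^A\|+\big\|\sqrt{v_t^A}\big\|\le\delta\rho^t\qquad\text{for every }t\ge0.\tag{5}$$

*In particular, if $A\succ0$, then $H\succ0$ and $w_t\ge c\eta\lambda_{\max}(A)/(\varepsilon+\delta)$ for every $t\ge0$.*

Taking $A$ large gives any prescribed sharpness. Taking $A=(-1)$ makes a coordinate converge to a maximum. Taking $A=(1)$ gives the objective of Fong and Yang.

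**Corollary 3.3** (No exit from the supercritical region). *Let $2<w<w_{\max}:=c\eta/\varepsilon$. There exist $H\succ0$ with $H_{11}=1$ and a nonempty open set of starting points, with $m_0=v_0=0$, from which $x_{1,t}\to0$ exponentially and*

$$w_t\ge\frac{c\eta}{\sqrt{v_{1,t}}+\varepsilon}>w\qquad\text{for every }t\ge0.$$

*The middle term tends to $w_{\max}$. On a smaller open set of starting points, the bound $w_t>w$ persists for all Hessians sufficiently close to $H$.*

At the defaults $(\beta_1,\beta_2,\eta,\varepsilon)=(0.9,0.999,10^{-3},10^{-8})$, one may take $w=5000$, against a threshold of $2$.

**Proof roadmap.** We first allow an external antiperiodic force on the gradient. This force drives many relays, which together approximate a stabilizing linear controller for $A$ (Appendices D and E.1). We then produce the force by attracting cycles of Adam itself (Appendices B and C). A last group of coordinates supplies a decaying force that carries the standard initialization into the basin (Appendix E.2).

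### 3.2 Which curvature obeys the threshold

For $u\neq0$, put

$$W_t(u):=c\eta\,\frac{u^\top D_t^{-1}HD_t^{-1}u}{u^\top D_t^{-1}u}.$$

The active curvature of Fong and Yang [2026b] is $W_{t+1}(g_t)$. They consider positive diagonal quadratics whose coordinates are all supercritical at $v=0$. For a class of parameters that includes the defaults, they prove that its lower limit is at most $2$ unless $x_t\to0$. Without diagonality, no finite level can replace $2$.

**Proposition 3.4** (Active curvature). *For every $w>0$, there exist $H\succ0$ and a periodic Adam orbit with $g_t\ne0$ and $W_{t+1}(g_t)\ge w$ for all $t$.*

We make no stability claim for this orbit. The conclusion does survive if curvature is measured along the actual update.

**Proposition 3.5** (Curvature along the update). *Let $H\succ0$ and $\delta>0$. If a bounded trajectory has $m_t\ne0$ and $W_t(m_t)\ge2+\delta$ for all large $t$, then $x_t\to0$. Such trajectories start from a null set of states.*

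In one dimension, both curvatures reduce to the sharpness.

## 4 Conclusion

The one-dimensional supercritical exit result does not extend to the sharpness on general strongly convex quadratics. It fails for all $\beta_1,\beta_2\in(0,1)$ and $\eta,\varepsilon>0$, even if the threshold is multiplied by any constant and a null set of starting points is discarded. What does extend is a statement about curvature along the update. Our examples are specially designed, and we do not claim that they describe typical training. We do not know the smallest dimension in which they occur.

## A Related Work

**Adam at the edge of stability.** The frozen threshold is due to Cohen et al. [2022]. Our normalization and our question come from Fong and Yang [2026a]. The diagonal example and the active-curvature theorem are in Section 3.2 of Fong and Yang [2026b]. Proposition 3.5 is modeled on the statement of that theorem.

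**Cycles and counterexamples.** Bock and Weiß [2019] studied Adam's two-cycles and their stability, and our construction starts from such a cycle. Loh et al. [2026] prove, under spectral assumptions, that RMSProp has attracting two-cycles just above its threshold. They also compute invariant circles for RMSProp and Adam. Reddi et al. [2018] obtain nonconvergence from periodically changing losses, and Toint [2023] from a fixed nonconvex loss.

**Borrowed methods.** Proposition 3.1 adapts the stable-manifold argument of Lee et al. [2019] and Ahn et al. [2022]. Loh et al. use a related cone argument to prove Lyapunov instability for RMSProp. Stabilization by oscillation and by periodic feedback are classical ideas [Meerkov, 1980; Khargonekar et al., 1985]. So are averaging, small-gain arguments, and the Kalman decomposition and deadbeat control used below [Kailath, 1980]. Our contribution is to realize a stabilizing controller inside Adam.

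## B Forced Adam and attracting orbits

*Forced Adam* is (1) with $g_t=Hx_t+e_t$. In the state $\xi=(x,m,s)$, its one-step map $F(\xi,e)$ is locally Lipschitz.

A sequence is *$N$-antiperiodic* if $g_{t+N}=-g_t$. For any $H$, every such sequence is the gradient sequence of a forced periodic orbit. To see this, take the periodic solutions $m,v$ of (1), take the unique antiperiodic solution $x$, and set $e=g-Hx$. This force is antiperiodic.

We call a $P$-periodic orbit $(\xi_t^*,e_t^*)$ *attracting* if there are $P$-periodic norms $\|\cdot\|_t$ and constants $\rho<1$ and $K$ such that

$$\|F(\xi,e)-F(\xi',e')\|_{t+1}\le\rho\|\xi-\xi'\|_t+K\|e-e'\|\tag{6}$$

whenever both arguments are near $(\xi_t^*,e_t^*)$. The contraction principle and finite-time continuity give two consequences.

- **(P1)** A nearby $P$-periodic force has a unique nearby $P$-periodic orbit. This orbit is attracting and is a Lipschitz function of the force.
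- **(P2)** Suppose that a trajectory and its force converge to $(\xi_t^*,e_t^*)$. A small change of its initial state and a uniformly small change of its force produce a uniformly close trajectory. The new trajectory also converges to the orbit if the change of force tends to zero.

A coordinate of a periodic orbit is *silent* if its gradient vanishes identically. Then $m=v=0$ there, and we read (3) with $\alpha=1$ and without $\dot v$. Every other coordinate has $v_t>0$ for all $t$.

**Lemma B.1** (Linear criterion). *A periodic orbit is attracting if the period map of (3), with $\dot g=H\dot x$, is Schur. This holds if (3) has no nonzero solution bounded on $t\le0$.*

*Proof.* An eigenvalue of modulus at least one yields a solution bounded on $t\le0$. This proves the second assertion.

For the first, let $s$ denote only the silent $s$-variables, and let $\zeta$ denote all other variables. Write primes for updated values. Then $\zeta'$ is a smooth function of $(\zeta,s',e)$. On the orbit its $s'$-derivative vanishes, because the silent momenta vanish. Choose periodic norms in which its $\zeta$-derivative has norm at most $\rho_0<1$. For any $\tau>0$, differences in a small enough neighborhood satisfy

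$$\begin{aligned}\|\Delta\zeta'\|&\le(\rho_0+\tau)\|\Delta\zeta\|+\tau\|\Delta s'\|+K\|\Delta e\|,\\ \|\Delta s'\|&\le\sqrt{\beta_2}\|\Delta s\|+K\|\Delta\zeta\|+K\|\Delta e\|.\end{aligned}$$

The second line is the triangle inequality for $s'=(\beta_2s^2+(1-\beta_2)g^2)^{1/2}$. Use the norm $\|\Delta\zeta\|+\theta\|\Delta s\|$, choosing first $\theta$ and then $\tau$ small. ∎

**Lemma B.2** (One-way driving). *Let $y_t^*$ be the positions of an attracting $P$-periodic unforced orbit with Hessian $H_0\succ0$. Let $x_t^*$ be those of an attracting $P$-periodic orbit with nonsingular Hessian $H$ and force $By_t^*$. For large $n$, consider*

$$f_n=\tfrac12x^\top Hx+\frac1n\sum_{i=1}^nx^\top By_i+\sum_{i=1}^n\tfrac12y_i^\top H_0y_i.$$

*(i) Its Hessian is nonsingular and has as many negative eigenvalues as $H$.*

*(ii) Unforced Adam on $f_n$ has an attracting $P$-periodic orbit within $O(1/n)$ of the product orbit in every coordinate.*

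*(iii) Suppose that an unforced trajectory $y_t$, and a trajectory $x_t$ forced by $By_t$, converge to the given orbits. For large $n$, the same initial data, with $y$ replicated, converge to the orbit in (ii).*

*(iv) If a signed permutation $J$ satisfies $JHJ^\top=H$, $JB=B$ and $Jx_t^*=x_t^*$, then $Jx_t=x_t$ on the orbit in (ii).*

*Proof.* The Schur complement is $H-n^{-1}BH_0^{-1}B^\top$, which gives (i).

Each $y_i$ feels the force $B^\top x/n$. Let $\Delta_x$ be the norm of a difference of $x$-states, and let $\Delta_y$ be the largest norm of a difference of $y_i$-states. By (6),

$$\Delta_y'\le\rho\Delta_y+(K/n)\Delta_x,\qquad \Delta_x'\le\rho\Delta_x+K\Delta_y.$$

For small fixed $\theta$ and large $n$, the norm $\Delta_y+\theta\Delta_x$ contracts, with rate and neighborhood independent of $n$. The product orbit solves the recursion up to $O(1/n)$. This proves (ii), with uniqueness in that neighborhood.

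Uniqueness gives (iv), since Adam commutes with signed permutations that preserve the objective. For (iii), the replicas remain equal. The trajectory is within $O(1/n)$ of the given one until a fixed time at which both have entered the contracting neighborhood. ∎

## C Generating the force

Let $\mathcal V_P$ be the set of sequences $b^\top y_t$, where $b$ is a vector and $y$ is an attracting $P$-periodic unforced orbit on a positive definite quadratic of any dimension. Direct sums and time shifts show that $\mathcal V_P$ is a shift-invariant vector space. It is finite-dimensional and hence closed. Letting $n\to\infty$ in Lemma B.2 gives the following rule.

**(R)** If an attracting $P$-periodic forced orbit has $H\succ0$ and all components of its force lie in $\mathcal V_P$, then so do all components of its position and gradient.

**Lemma C.1.** *For every $N_0\geq1$, there is a multiple $P$ of $2N_0$ such that $\mathcal V_P$ contains all $N_0$-antiperiodic sequences.*

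*Proof.* **Step 1: the sequence $(-1)^t$.** Give a scalar coordinate of curvature $\lambda>0$ the gradient $g_t=(-1)^tR$ with $R>0$. Put $w=c\lambda/(1+R)$ and $\sigma=R/(1+R)$. Then

$$m_{t+1}=cg_t,\qquad v_t=R^2,\qquad x_t=(-1)^tc\sigma/2,\qquad e_t=(-1)^tR(1-w/2).$$

With $\dot v_{t+1}=2R(-1)^tq_{t+1}$, equation (3) becomes autonomous:

$$q_{t+1}=-\beta_2q_t+(1-\beta_2)\dot g_t,\qquad \dot x_{t+1}=\dot x_t-\frac{\dot m_{t+1}-c\sigma q_{t+1}}{1+R}.$$

Put $p_0(z)=(z-1)(z-\beta_1)(z+\beta_2)$. The characteristic polynomial is

$$p_{w,\sigma}(z)=p_0(z)+wz\big[(1+\beta_1)(z+\beta_2)-\sigma(1-\beta_2)(z-\beta_1)\big].\tag{7}$$

In particular,

$$\begin{aligned}p_{w,\sigma}(-1)&=(1+\beta_1)(1-\beta_2)\big(w(1-\sigma)-2\big),\\ p_{w,\sigma}(-\beta_2)&=-w\sigma\beta_2(1-\beta_2)(\beta_1+\beta_2).\end{aligned}\tag{8}$$

At $w=2$ the force vanishes, and $p_{2,0}=(z+1)(z+\beta_1)(z+\beta_2)$. By (8), the root $-1$ moves into the disk for small $\sigma>0$. Hence $(-1)^t\in\mathcal V_2$.

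**Step 2: a neutral mode.** The map $(w,w\sigma)\mapsto p_{w,\sigma}$ is an affine bijection onto the monic cubics with constant term $\beta_1\beta_2$. Fix $\omega_0\in(\pi/2,\pi)$ close to $\pi$ and take

$$p=(z+\beta_1\beta_2)(z^2-2z\cos\omega_0+1).$$

This cubic is negative at $-\beta_2$ and nearly zero at $-1$. By (8), $w\sigma>0$ and $w(1-\sigma)>0$, so it comes from some $\lambda,R>0$. Moreover, the complex root near $z_0=e^{i\omega_0}$ is a local coordinate on the $(\lambda,R)$-plane.

Add a silent second coordinate, using the Hessian $\begin{pmatrix}\lambda&\gamma\\\gamma&\lambda'\end{pmatrix}$ with $0<c\lambda'<2$. The force is still a constant vector times $(-1)^t$. For small $\gamma$ the Hessian is positive definite. By the implicit function theorem, we can retune $(\lambda,R)$ smoothly to place an eigenvalue anywhere near $z_0$. Apart from it and its conjugate, all eigenvalues remain inside the disk.

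Add an input $\kappa_t$ to the update of $\dot x_2$, write $p=p_0+\lambda p_1$, and let $z$ act as the forward shift. Then

$$\begin{gathered}p\,\dot x_1=-\gamma p_1\dot x_2,\qquad \chi_{\lambda'}\dot x_2=-\gamma(1-\beta_1)z\dot x_1+(z-\beta_1)\kappa,\\ (1-\beta_1)z\,\dot g_2=(z-\beta_1)\big(\kappa-(z-1)\dot x_2\big).\end{gathered}$$

Let $\mathcal R$ be the residue, at the chosen eigenvalue, of the transfer function from $\kappa$ to $\dot g_2$. When that eigenvalue is $z_0$, elimination gives

$$\mathcal R=-\gamma^2\,\frac{(z_0-1)(z_0-\beta_1)^2p_1(z_0)}{p'(z_0)\,\chi_{\lambda'}(z_0)^2}+O(\gamma^4).\tag{9}$$

Here $p,p_1$ are taken at $\gamma=0$, and $p_1(z_0)=-p_0(z_0)/\lambda\ne0$.

**Step 3: the leading nonlinearity.** For $\omega$ near $\omega_0$, define

$$\mathsf m(\phi)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\cos(\phi-j\omega),\qquad \mathsf v(\phi)=(1-\beta_2)\sum_{j\ge0}\beta_2^j\cos^2(\phi-j\omega),\qquad \mathsf n=\mathsf m\sqrt{\mathsf v}.$$

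The function $\mathsf m$ is a nonzero sinusoid. Also $\mathsf v=\frac12(1+b\cos(2\phi-\phi_0))$ for some $\phi_0$, where $b=(1-\beta_2)/|1-\beta_2e^{-2i\omega}|\in(0,1)$. The coefficient $\hat{\mathsf n}=\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\mathsf n\,d\phi$ is nonzero, because $\int\mathsf m\mathsf n>0$.

We can arrange that

$$\operatorname{Re}\big(\mathcal Re^{-i\omega_0}\hat{\mathsf n}\big)<0\qquad\text{at }\omega=\omega_0.\tag{10}$$

Indeed, $\chi_{\lambda'}(z_0)=(1+\beta_1)z_0(c\lambda'-1+\cos\omega_0+ic\sin\omega_0)$. As $c\lambda'$ runs through $(0,2)$, the last factor traces a segment whose endpoints have inner product $(c^2-1)\sin^2\omega_0<0$. Its argument therefore sweeps more than $\pi/2$, and the argument of the leading term in (9) sweeps more than $\pi$. Fix $\lambda'$, and then a small $\gamma\ne0$, for which (10) holds.

Now take $N=3^hN_0$ and $\omega=\pi j/N$ with $j\equiv1\pmod{6N_0}$, chosen so that $\omega\to\omega_0$ as $h\to\infty$. Then $\gcd(j,2N)=1$. We will use the following independence property twice.

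**(I)** If the $a_t$ are entire functions and $\sum_{t=0}^{N-1}a_t(\theta)\sqrt{\mathsf v(\theta+\omega t)}=0$ for all real $\theta$, then every $a_t$ vanishes identically.

The complex zeros of $\mathsf v$ are simple, and their real parts agree modulo $\pi$. The $N$ shifts are distinct modulo $\pi$, so the radicands have disjoint zero sets. Analytic continuation around one zero changes the sign of exactly one term. This proves (I).

Set

$$\Phi(\theta)=\frac{2\mathcal Re^{-i\omega}}N\sum_{t=0}^{N-1}e^{-i(\theta+\omega t)}\mathsf n(\theta+\omega t),$$

with $\mathcal R$ evaluated for the eigenvalue $e^{i\omega}$. These are Riemann sums of a $\pi$-periodic function. They converge in $C^1$ to the constant $2\mathcal Re^{-i\omega_0}\hat{\mathsf n}$. Fix $h$ so large that, for all $\theta$,

$$\operatorname{Re}\Phi<0,\qquad \operatorname{Re}\Phi+\operatorname{Im}\Phi'<0.\tag{11}$$

Then $\arg\Phi$ is a periodic real function. If it were constant, (I) would be contradicted with $a_t=\sin(\theta+\omega t-\psi)\,\mathsf m(\theta+\omega t)$ for some $\psi$. Hence $(\arg\Phi)'(\theta_0)>0$ at some $\theta_0$.

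**Step 4: an attracting orbit of frequency $\omega$.** Put $\nu=-\Phi(\theta_0)$ and place the eigenvalue at $e^{i\omega}(1+\mu\nu)$, where $\mu>0$ is small. Divide the deviations $(x,m,q)$ from the orbit of Step 2 by $\mu$, and write $v_2=\mu^2\hat v$. The rescaled map extends smoothly to $\mu=0$ wherever $\hat v>0$.

Let $\zeta\in\mathbb C$ be the linear eigencoordinate, normalized so that $\dot g_2=\operatorname{Re}\zeta$ on its eigenplane. An input $\kappa$ adds $2\mathcal R\kappa$ to $\zeta$. Let $u$ collect the three stable linear coordinates and the deviation of $\hat v$ from its periodic value determined by $\zeta$. At $\mu=0$, the $2N$-step map fixes $\zeta$, preserves $u=0$, and has a Schur derivative in $u$.

There are two nonlinear terms of order $\mu$. The silent coordinate contributes the input $\mu|\zeta|^2\mathsf n(\arg\zeta+\omega t)$ on $u=0$, since $-m/(1+s)=-m+ms+O(ms^2)$. The first coordinate contributes a quadratic form times $(-1)^t$, because a unit time shift combined with negation is a symmetry. Its contribution over $2N$ steps vanishes, since $\pi\pm\omega$ and $\pi-3\omega$ are nonzero modulo $2\pi$. Thus on $u=0$ the $2N$-step map is

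$$\log\zeta\mapsto\log\zeta+2N\mu\big(\nu+|\zeta|\Phi(\arg\zeta)\big)+O(\mu^2).$$

The bracket vanishes at $\zeta=e^{i\theta_0}$. In the variables $(\log|\zeta|,\arg\zeta)$, its Jacobian has columns $\Phi(\theta_0)$ and $\Phi'(\theta_0)$. The trace is negative by (11), and the determinant is $|\Phi|^2(\arg\Phi)'>0$.

Divide the fixed-point equation for $\zeta$ by $\mu$. The implicit function theorem gives a fixed point $(\zeta,u)=(e^{i\theta_0},0)+O(\mu)$. The off-diagonal blocks of the derivative are $O(\mu)$, so the two multipliers near $1$ are $1+2N\mu\lambda_\pm+o(\mu)$ with $\operatorname{Re}\lambda_\pm<0$. The orbit is therefore attracting.

On this orbit, $g_{2,t}/\mu\to\cos(\theta_0+\omega t)$. By (R), closedness and shift invariance, $\mathcal V_{2N}$ contains every sinusoid of frequency $\omega$.

**Step 5: all antiperiodic sequences.** The origin is attracting for a scalar coordinate of curvature $1$. By (P1), a suitable small sinusoidal force gives an attracting orbit with $g_t=\mu\cos(\theta+\omega t)+O(\mu^2)$, for any prescribed $\theta$. By (R), $x$ and $g$ lie in $\mathcal V_{2N}$. So does $m$, which is a combination of shifts of $g$. Consequently $\mathcal V_{2N}$ contains

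$$\lim_{\mu\downarrow0}\mu^{-2}(x_{t+1}-x_t+m_{t+1})=\mathsf n(\theta+\omega t).$$

These sequences are $N$-antiperiodic. By (I), no nonzero functional on $\mathbb R^N$ annihilates them for all $\theta$, so they span all $N$-antiperiodic sequences. These include the $N_0$-antiperiodic ones, because $N/N_0$ is odd. ∎

## D Relays and the controller

In this appendix, sequences are bounded on a half-line $t\le t_0$, and $\|\cdot\|_\infty$ is the supremum there. Define the stable causal filters

$$\mathcal F=\frac{z-\beta_1}{\chi_1(z)},\qquad \mathcal O=\frac{(\beta_2-\beta_1z)(z-1)(z-\beta_1)}{z\,\chi_1(z)}.$$

Let $(\mathcal S^N_{i,j}o)_t=o_{t-j+i}$ when $t\equiv j\pmod N$, and let it be zero otherwise. This operator samples at time $i$ and acts at time $j$, once per period.

### D.1 The relay estimate

**Lemma D.1.** *Fix integers $j\ge i+3$ and a sign. For large $L$ and any integer $N\in[\log^3L,2\log^3L]$, there are a forced orbit with Hessian $C_L$ and $N$-antiperiodic gradient, and a number $\Lambda$ of the given sign with $|\Lambda|\asymp L^{1/2}$, such that the following holds. Every bounded solution of (3) with $\dot g=C_L\dot y+u\,(1,1)^\top$ and bounded $u$ satisfies*

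$$\Big\|\tfrac12(\dot y_++\dot y_-)-\Lambda\,\mathcal F\mathcal S^N_{i,j}\mathcal Ou\Big\|_\infty=O(L^{1/4})\|u\|_\infty.\tag{12}$$

*If $u=0$, the solution is zero. The constants depend only on $\beta_1,\beta_2$ and $j-i$.*

*Proof.* Shift time so that $i=1$ and $j\ge4$. Choose $\rho_1<1$ larger than $\beta_1$, $\beta_2$ and the moduli of the roots of $\chi_1$. Put

$$a=L^{-1/4},\qquad \ell=\lceil5\log L/\log(1/\rho_1)\rceil.$$

Fix $R$ so large that $p_{c/R,1}$ in (7) is Schur. This is possible because $p_0'(1)>0$ and $p_{w,1}(1)=2w(\beta_1+\beta_2)>0$, so the root $1$ moves inward for small $w>0$.

**The orbit.** Prescribe the gradients on $[-2\ell,N-2\ell)$, starting from $m_{-2\ell}=0$.

- On $[-2\ell,\ell)$ they vanish, except for three pulses in the coordinate $y_\pm$:
$$(g_0,g_1)=(a,-\beta_1a),\quad(g_2,g_3)=\pm(a,-\beta_1a),\quad(g_j,g_{j+1})=\varsigma(a,-\beta_1a).$$
The sign $\varsigma$ is common to both coordinates.
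- On $[\ell,N-2\ell-1)$ both gradients equal $(-1)^tRL$.
- At $t=N-2\ell-1$ both equal $-\beta_1m_t/(1-\beta_1)$, which resets the momentum to zero.

Extend antiperiodically. Changing the sign of $\dot v$ on alternate blocks makes (3) $N$-periodic, so we read times modulo $N$.

The two coordinates have the same second moment, which is $O(L^2)$. It is $O(L^{-3})$ on $[-\ell,0]$ and $O(a^2)$ on $[0,\ell]$. On $(\ell,N-2\ell]$ it is of order $L^2$, so there $\alpha=O(L^{-1})$ and $r=O(L^{-2})$. On $(-2\ell,\ell]$ we have $r_t=0$ except at $t=1,3,j+1$, where $|r_t|\asymp1$.

**Amplification.** Let $(X,M,V)$ be the half-sums of the variations $(\dot y,\dot m,\dot v)$, and let $Y=(X^-,M^-,V^-)$ be the half-differences. The corresponding gradient variations are $G=X+u$ and $LX^-$. The two triples evolve separately except at steps $2$ and $3$. With $r_3>0$ taken from the coordinate $y_+$, equation (3) gives

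$$\begin{aligned}
V_2&=\beta_2^2V_0+2(1-\beta_2)a(\beta_2G_0-\beta_1G_1),\\
V_3&=\beta_2V_2+2(1-\beta_2)aLX_2^-,& V_3^-&=\beta_2V_2^-+2(1-\beta_2)aG_2,\\
X_3^-&=X_2^--\alpha_3M_3^-+r_3V_3,& X_3&=X_2-\alpha_3M_3+r_3V_3^-,\\
V_4&=\beta_2V_3-2(1-\beta_2)\beta_1aLX_3^-,& V_4^-&=\beta_2V_3^--2(1-\beta_2)\beta_1aG_3.
\end{aligned}$$

Hence

$$V_4=\big(\beta_2^2-2(1-\beta_2)\beta_1\beta_2r_3aL\big)V_2+O(L^2|Y_2|).\tag{13}$$

**The relay resets.** Put

$$U=\|u\|_\infty,\quad S=\sup(|X|+|M|+|u|),\quad S_1=\sup_{t\equiv2}|Y_t|,\quad S_2=\sup_{t\equiv0}|V_t|.$$

The equations above give $|Y_4|=O(L^2)(S+S_1+S_2)$. On $[2\ell,N-2\ell-1)$, use the variables $(X^-,M^-/L,(-1)^tV^-/L^2)$. As $L\to\infty$, the one-step matrices for $Y$ converge uniformly to a fixed matrix with characteristic polynomial $p_{c/R,1}$. They therefore contract in a fixed norm at a fixed rate.

The remaining $O(\log L)$ steps between $4$ and $N+2$ each have norm $O(L^2)$. So the whole transition has norm at most $\exp(O(\log^2L)-c'N)\le L^{-12}$, for some $c'>0$. This gives $S_1=O(L^{-10})(S+S_2)$.

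By (13) and $g=O(L)$, we have $|V_t|=O(LS+LS_2+L^2S_1)$ at all times. On $[-2\ell,0]$, the variable $V$ simply decays by the factor $\beta_2^{2\ell}\le L^{-10}$. Combining these bounds yields

$$S_1+S_2=O(L^{-9}S),\qquad \|V\|_\infty=O(LS).\tag{14}$$

**The output.** The pair $Z=(X,M)$ obeys

$$M_{t+1}=\beta_1M_t+(1-\beta_1)(X_t+u_t),\qquad X_{t+1}=X_t-\alpha_{t+1}M_{t+1}+\kappa_t.\tag{15}$$

By (13) and (14), $\kappa_t=O(S/L)$ on $[\ell,N-2\ell)$. On $[-2\ell,\ell)$ it vanishes except for

$$\kappa_0=O(a|G_0|+S/L),\qquad\kappa_2=O(aS),\qquad\kappa_j=\Lambda(\beta_2G_0-\beta_1G_1)+O(aS),$$

where

$$\Lambda=-4(1-\beta_2)^2\beta_1\beta_2^{j-2}r_3r_{j+1}a^2L.$$

Thus $|\Lambda|\asymp L^{1/2}$, and $\varsigma$ selects its sign.

We compare $Z$ with two bounded solutions of (15) for $\alpha\equiv1$. Let $Z^u$ have input $u$ and $\kappa=0$. Let $Z^*$ have no $u$-input and $\kappa=\Lambda\mathcal S^N_{1,j}\mathcal Ou$. Then $Z^u=O(U)$, and its value of $\beta_2G_0-\beta_1G_1$ is $(\mathcal Ou)_1$. The first component of $Z^*$ is the main term in (12). Moreover, $Z^*=O(L^{1/2}U)$ everywhere and $Z^*=O(U)$ on $[\ell,N]$.

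On $[-\ell,0]$ we have $1-\alpha=O(1/L)$. Stability of $\chi_1$ gives $Z_0-Z_0^u=O(S/L)$, and one more step gives $Z_1-Z_1^u=O(aU+S/L)$. With $\mathcal E:=L^{1/4}U+aS$, it follows that

$$\kappa_j=\Lambda(\mathcal Ou)_1+O(\mathcal E).$$

On $[0,\ell]$ we have $(1-\alpha)M=O(aS)$. Stability now gives $Z-Z^*=O(\mathcal E)$ there, and in particular $Z_\ell=O(\mathcal E)$.

On $[\ell,N]$, the homogeneous transition matrices of (15) are bounded uniformly in $L$. To see this, split $(\ell,N]$ where the geometrically decaying $s_t$ crosses $1$. Before that time $\sum\alpha_t=O(1)$, and after it $\sum(1-\alpha_t)=O(1)$. The matrices for $\alpha=0$ and $\alpha=1$ are both power bounded, so the discrete Gronwall inequality applies. On this interval, therefore,

$$Z=O(\mathcal E+NU+NS/L)=O(\mathcal E).$$

We have shown that $\|Z-Z^*\|_\infty=O(\mathcal E)$. Hence $S=O(L^{1/2}U+aS)$, and so $S=O(L^{1/2}U)$ and $\mathcal E=O(L^{1/4}U)$. This proves (12). If $u=0$, then $S=0$, and (14) forces the whole solution to vanish. ∎

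### D.2 An ideal controller

**Lemma D.2.** *Let $\lambda\ne0$ and $\chi_\lambda(\beta_2/\beta_1)\ne0$. There are real numbers $\Gamma_{ij}$, for $0\le i\le6$ and $10\le j\le16$, and a constant $K$ with the following property. Put $\mathcal K=\sum\Gamma_{ij}\mathcal F\mathcal S^{17}_{i,j}\mathcal O$. Every bounded solution of the silent scalar equation (3) with $\dot g=\lambda\dot x+\mathcal K\dot x+\psi$ satisfies*

$$\|(\dot x,\dot m)\|_\infty\le K\|\psi\|_\infty.$$

*Proof.* The silent coordinate responds to a force through $-(1-\beta_1)z/\chi_\lambda(z)$. Connect $\mathcal F$, this coordinate, and $\mathcal O$ in series. The resulting system has seven states.

The roots of $\chi_\lambda$ have product $\beta_1$, so at most one mode has modulus at least one. The zeros of the three numerators lie in $\{0,\beta_1,1,\beta_2/\beta_1\}$. By the hypotheses, this mode is not cancelled. It therefore belongs to the controllable and observable part of the Kalman decomposition, and all other parts are Schur.

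In each period of length $17$, apply no input at times $0,\dots,9$. For the controllable and observable part on its own, the outputs at times $0,\dots,6$ determine the state. Choose the inputs at times $10,\dots,16$, linearly in these outputs, to steer that state to zero. This defines $\Gamma_{ij}$.

The closed-loop period map is block triangular in the Kalman decomposition. Its diagonal blocks are zero or Schur, so it is Schur. Variation of constants gives the bound. ∎

## E Proofs of Theorem 3.2 and Corollary 3.3

### E.1 An attracting orbit with a silent block

Exactly one number $\lambda_*$ satisfies $\chi_{\lambda_*}(\beta_2/\beta_1)=0$. We may assume that it is not an eigenvalue of $A$. Otherwise replace $A$ by $\begin{pmatrix}A&\tau I\\\tau I&bI\end{pmatrix}$, with $0<b\ne\lambda_*$ and small $0<\tau<\delta/2$, and halve $\delta$. The enlarged matrix is nonsingular, has the same number of negative eigenvalues, and avoids $\lambda_*$.

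Choose an orthonormal eigenbasis of $A$. For each basis vector $\mathbf e$, take the gains $\Gamma_{ij}$ of Lemma D.2. Let $L$ be large, and let $N\in[\log^3L,2\log^3L]$ be a multiple of $17$. Then

$$\mathcal S^{17}_{i,j}=\sum_{h\in\{0,17,\dots,N-17\}}\mathcal S^N_{i+h,j+h}.$$

For each $(\mathbf e,i,j,h)$ with $\Gamma_{ij}\neq0$, add two identical copies $y,y'$ of the relay for $\mathcal S^N_{i+h,j+h}$, with identical forces. Choose $\Lambda$ to have the sign of $\Gamma_{ij}$. Add to the objective the coupling

$$\gamma\,\langle\mathbf e,x^A\rangle\,(y_++y_--y'_+-y'_-),\qquad 4\gamma^2\Lambda=\Gamma_{ij}.$$

There are $O(N)$ such terms, each with $\gamma^2=O(L^{-1/2})$. Hence $\|E\|^2=O(NL^{-1/2})\to0$. Since $C_L\succeq I$, for large $L$ the total Hessian is nonsingular and has as many negative eigenvalues as $A$.

Set $x^A=0$ and let every pair $y=y'$ follow its relay orbit. The coupling contributes no gradient, so this is a forced periodic orbit on which the $A$-block is silent.

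Consider a variation bounded on $t\le0$. All silent coordinates have $\alpha=1$, so their equations split along the eigenbasis. Put $u=\langle\mathbf e,\dot x^A\rangle$. The two copies of a relay receive the inputs $\gamma u$ and $-\gamma u$. By (12), they return the force

$$\Gamma_{ij}\mathcal F\mathcal S^N_{i+h,j+h}\mathcal Ou+O(L^{-1/4})\|u\|_\infty.$$

The total force is therefore $\mathcal Ku+\psi$, with $\|\psi\|_\infty=O(NL^{-1/4})\|u\|_\infty$. The constant in Lemma D.2 does not depend on $L$. For large $L$, that lemma forces $u=0$, and with it the whole variation of the $A$-block. The relay variations then vanish by Lemma D.1. By Lemma B.1, the orbit is attracting.

Fix $L$. Let $J$ negate $x^A$ and exchange each $y$ with $y'$. It preserves the objective, the force and the orbit. Expand the force in a basis of the fixed space of $J$. By Lemma C.1, it equals $By_t^*$ for an attracting unforced orbit $y^*$ on a positive definite quadratic, with $JB=B$.

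Lemma B.2 now gives a Hessian $H_1$ with an attracting, $J$-invariant, unforced orbit. Here $J$ acts trivially on the new coordinates. The rows of $B$ belonging to the $A$-block vanish, so $\|E\|$ is unchanged.

### E.2 Starting from zero moments

Let $g_t^*$ be the gradients along this orbit. Feed them into the moment recursions from $m_0=v_0=0$ for $T$ steps. As $T\to\infty$, the moments approach those of the orbit. Choose $x_0$ so that the resulting $T$ updates end exactly at the orbit's position $x_T^*$.

Set $e_t=g_t^*-H_1x_t$ for $t<T$, and $e_t=0$ afterwards. For large $T$, this forced trajectory converges to the orbit. Both $x_0$ and $e$ are $J$-invariant.

We claim that $e$ can be approximated uniformly by combinations of scalar Adam trajectories that start from zero moments and converge to an attracting origin. For $\theta\in(0,\pi)$, define $\lambda$ by

$$1+\beta_1-(1-\beta_1)\lambda=2\sqrt{\beta_1}\cos\theta.$$

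Then $0<c\lambda<2$. As $\mu\to0$, the trajectory from $(\mu,0,0)$, divided by $\mu$, converges to the linear solution

$$P_t(\theta)=\beta_1^{t/2}\,\frac{\sin((t+1)\theta)-\sqrt{\beta_1}\sin(t\theta)}{\sin\theta}.$$

The convergence is uniform in $t$, because (6) gives a common geometric bound. If $\nu\in\ell^1$ annihilates all the sequences $P(\theta)$, then

$$\sum_{t\ge0}\beta_1^{t/2}(\nu_t-\beta_1\nu_{t+1})\sin((t+1)\theta)=0\qquad(0<\theta<\pi).$$

Thus $\nu_{t+1}=\nu_t/\beta_1$, which forces $\nu=0$. By the Hahn–Banach theorem, the $P(\theta)$ span a dense subspace of $c_0$. This proves the claim.

Apply the claim in a basis of the fixed space of $J$. By (P2), the approximating force still carries $(x_0,0,0)$ to the orbit. Now apply Lemma B.2 a second time, with these scalar coordinates as the driver and the origin as their orbit. This gives the final Hessian $H$, with the required eigenvalue signs and the same $\|E\|$.

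By part (iii) of that lemma, a trajectory starting from a $J$-invariant point with zero moments converges to an attracting orbit. Symmetry gives $x_t^A=g_t^A=0$ for all $t$, and hence $m_t^A=v_t^A=0$.

By finite-time Lipschitz continuity and (6), changing the starting point by a small $\Delta x_0$ changes the state at time $t$ by at most $K\rho^t\|\Delta x_0\|$. A small ball $\mathcal U$ therefore satisfies (5). Finally, test the quotient $u^\top Hu/u^\top D_tu$ on a top eigenvector of $A$, extended by zeros. This gives the bound on $w_t$ and proves Theorem 3.2. ∎

### E.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $A=(1)$ and small $\delta$. For a nearby Hessian $H'$, regard $(H'-H)x_t$ as a force. It is uniformly small while the trajectory stays near the bounded reference trajectory. By (P2) and induction, the trajectory stays near it forever. Thus $v_{1,t}$ remains uniformly small, and the strict bound persists. ∎

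## F Proofs of the remaining results

### F.1 Proof of Proposition 3.1

If $x_t\to0$, then $(x_t,m_t,s_t)\to0$. Near the origin, the $(x,m)$-update is a linear map plus a remainder whose Lipschitz constant in $(x,m,s)$ is arbitrarily small.

Split $(x,m)=(a,b)$, where $a$ belongs to the eigenvalues of modulus greater than one. By (2), this component is nontrivial. Choose norms in which the linear map expands $a$ by at least $\rho_u$ and $b$ by at most $\rho_c$, where $1<\rho_c<\rho_u$.

Use the estimate for $\Delta s'$ from Lemma B.1. For small $\theta$ and a small neighborhood, the cone

$$\|\Delta a\|>\|\Delta b\|+\theta\|\Delta s\|$$

is forward invariant, and $\|\Delta a\|$ grows geometrically in it. Two trajectories that remain in the neighborhood forever cannot differ by a vector in this cone. Their initial states therefore lie on a Lipschitz graph over $(b,s)$, which is null. It remains null in the variables $(x,m,v)$.

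The set where all $v_i>0$ has full measure and is forward invariant. On it the Adam map is smooth, with Jacobian determinant $(\beta_1\beta_2)^d\ne0$. Preimages of null sets are therefore null, and a countable union finishes the proof. ∎

### F.2 Proof of Proposition 3.4

For a scalar $2$-antiperiodic gradient sequence, put

$$a_t=\frac{m_{t+1}}{1+s_{t+1}},\qquad b_t=\frac{g_t}{1+s_{t+1}}.$$

As $g$ ranges over any neighborhood of zero, the vectors $(a_0,a_1,b_0)$ span $\mathbb R^3$. Indeed, $(m_1,m_2)$ are linear coordinates for $g$, and $(1-\beta_1)g_0=m_1+\beta_1m_2$. Linearizing at zero shows that any linear relation is a multiple of $(1-\beta_1)b_0=a_0+\beta_1a_1$. This relation says $m_2(s_1-s_2)=0$, which fails when $g_1=0\ne g_0$.

We can therefore choose three small sequences and $u\in\mathbb R^3$ such that $u^\top a_t=0$ for all $t$ and $|u^\top b_t|=1$ for even $t$. The antiperiodic positions $x_t=(a_t+a_{t+1})/2$ satisfy $u^\top x_t=0$. With Hessian $I_3$ they form a forced orbit, which is attracting by (P1).

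Lemmas C.1 and B.2 reproduce this orbit up to $O(1/n)$ inside an unforced $P$-periodic orbit on a positive definite quadratic, with $P$ independent of $n$. The sequence $u^\top x_t$ is now an $O(1/n)$ element of $\mathcal V_P$. Take the direct sum with a fixed orbit whose coordinates span $\mathcal V_P$, and extend $u$ by $O(1/n)$ entries that cancel this sequence. For large $n$,

$$u^\top x_t=0\ \text{ for all }t,\qquad u^\top D_{t+1}^{-1}g_t\ne0\ \text{ for even }t.$$

A further direct sum with a copy delayed by one step supplies a vector $u'$ with the same properties for odd $t$. Add $\lambda(uu^\top+u'u'^\top)$ to the Hessian. This leaves the orbit unchanged, while $W_{t+1}(g_t)\to\infty$ as $\lambda\to\infty$ at each of the finitely many phases. ∎

### F.3 Proof of Proposition 3.5

Since $g_t-g_{t-1}=-HD_t^{-1}m_t$, the momentum satisfies

$$\frac{m_{t+1}+\beta_1m_{t-1}}{1+\beta_1}=m_t-cHD_t^{-1}m_t.$$

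Put $Q_t=m_t^\top H^{-1}m_t$. Convexity of this quadratic form gives

$$\frac{Q_{t+1}+\beta_1Q_{t-1}}{1+\beta_1}-Q_t\ge c\big(W_t(m_t)-2\big)\,m_t^\top D_t^{-1}m_t.$$

The left side telescopes and has bounded partial sums. Since $D_t$ is bounded, the hypothesis yields $\sum\|m_t\|^2<\infty$. Hence $g_t\to0$ and $x_t\to0$. Finally, $W_t(m_t)>2$ implies $c\lambda_{\max}(H)>2$, so Proposition 3.1 applies. ∎
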